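\documentclass[11pt]{iopart}
\usepackage{iopams}
\eqnobysec
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\EB}{\mathrm{EB}}

\begin{document}

\title[The logarithmic law of single-trajectory estimators]{The logarithmic law of single-trajectory least-squares estimators: universality and the detection of ageing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a $d$-dimensional Brownian trajectory observed up to time $T$, the least-squares estimator with weight $t^{-2}$ returns the diffusion coefficient with relative variance $4/(d\ln T)$. We show that this logarithmic law comes from the stationarity of the increments, and needs neither Gaussian statistics nor the Markov property. For every process with stationary increments and bounded rescaled fourth moments, normal or anomalous, the fit from a single time origin agrees almost surely with the same fit of the time-averaged squared displacement. Under a weak decay condition on the ergodicity breaking parameter, and given an ergodic scaling limit, the estimator is asymptotically Gaussian with variance $\Sigma/\ln T$. The constant $\Sigma$ depends only on the limit. This holds even when the time averages themselves are non-Gaussian, and it answers a question of Boyer \emph{et al} on random potentials. Conversely, we construct one test, valid against all stationary processes, which detects from $N$ steps of a single trajectory any ageing that persists in a scale-ergodic scaling limit. Its $p$-value is at most $N^{-\kappa}$ for some $\kappa>0$, and no valid test can achieve $\kappa>1$. We compute the optimal $\kappa$ for three standard ageing models.
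\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A particle tracking experiment records one path, or a few, whereas transport coefficients are defined by averages over an ensemble. An estimator is called ergodic if it closes this gap, that is, if its fluctuations vanish as the observation time $T$ grows. The usual choice is the time-averaged mean-square displacement (TAMSD), a \emph{two-time} estimator in which the origin of time slides along the record. Its fluctuations are measured by the ergodicity breaking parameter. For continuous-time random walks with an infinite mean waiting time they never vanish, and the dynamics ages \cite{he,schulz}.

Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{source} studied \emph{one-time} estimators, which keep the origin fixed and integrate the squared displacement against a weight $(t_0+t)^{-\alpha}$. For Brownian motion they computed the distribution exactly. They found that only $\alpha=2$ is ergodic, with relative variance $4/(d\ln(T/t_0))$ to leading order. They later obtained a logarithmic law for fractional Brownian motion \cite{fbm}. Both calculations rely on Gaussian statistics. For a walk in a random potential they turned to simulations \cite{review}. They did not expect the $\alpha=2$ estimator to remain ergodic there, and left open whether an ergodic estimator exists.

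There is good reason for doubt. A one-time estimator appears to do no time averaging at all, and for $\alpha=2$ half of its weight comes from times before $\sqrt{t_0T}$. In a medium with long memory, one would expect it to describe only the circumstances in which the recording began.

In this paper we show that this expectation is wrong, and we identify what the logarithm measures. We prove three things.
\begin{enumerate}
\item The one-time estimator performs the average over time origins by itself. It is ergodic whenever the TAMSD is (Theorem \ref{th1}).
\item Its distribution is universal: it is asymptotically Gaussian, with a variance $\Sigma/\ln T$ fixed by the scaling limit alone (Theorem \ref{th2}). No mixing, Markov, martingale or Gaussian structure is assumed.
\item A discrepancy between early and late origins therefore certifies ageing, without any model of the stationary dynamics. For scale-invariant ageing, the evidence that one trajectory can supply is exactly of logarithmic order (Theorems \ref{th3} and \ref{th4}).
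\end{enumerate}
The mechanism is the same throughout. For a process with stationary increments the origin may be placed at random. Each octave of time scales then responds mainly to a few binary digits of its position, and these digits are independent whatever the medium does.

Logarithmic averages are familiar from the almost sure central limit theorem \cite{bros,lacey}. Their Gaussian fluctuations are known for independent steps \cite{csorgo}, and they have been used to estimate the variance of mixing sequences \cite{peligrad}. Our argument has closer relatives outside statistics. That logarithmic scale averages at a typical point acquire a translation invariance is a principle of M\"orters and Preiss \cite{mp} and of Hochman \cite{hochman} for fractal measures. Dyadic martingales in the base point were used by Chang, Wilson and Wolff \cite{cww} and by Makarov \cite{makarov}. The martingale approximation is Gordin's \cite{gordin}, and deriving limit theorems from equidistribution along expanded directions is standard in dynamics \cite{dolgopyat}. Diagnostics of ergodicity breaking are developed in \cite{mw,lg,wang}, and Harris \cite{harris} used time shifts to test independence under stationarity alone. We know of no earlier general Gaussian law for these estimators, and of no optimal rate for detecting ageing against all stationary processes.

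The paper is organised as follows. Section \ref{phys} defines the two fits, and Section \ref{basic} sets up the notation and the random origin. Section \ref{var} bounds the variance. Section \ref{dist} gives the limiting distribution and treats the random potential. Section \ref{tails} derives a universal tail bound and applies it to ageing. Section \ref{conc} contains a summary.

\section{Physical interpretation of the estimators}
\label{phys}

We measure time in units of the resolution $t_0$. Let $X_t\in\mathbb{R}^d$ be a trajectory with $X_0=0$, whose mean-square displacement grows like $t^{2H}$, $0<H\le1$. Put $F_t=|X_t|^2/t^{2H}$. Minimising $\int_1^T(|X_t|^2-Ut^{2H})^2\,t^{-4H-1}dt$ over the amplitude $U$ gives
\begin{equation}
U_T=\frac1{\ln T}\int_1^T F_t\,\frac{dt}{t}\,.
\end{equation}
For $H=1/2$ this estimates $2dD$. Up to its normalisation and the cutoff near $t_0$, it is the $\alpha=2$ estimator of \cite{source}.

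The same fit can be applied to the TAMSD. At lag $t$, let the origin run over a window of length $Kt$, with $K\ge1$:
\begin{equation}
\fl
F_{t,K}=\frac1{Kt}\int_0^{Kt}\frac{|X_{s+t}-X_s|^2}{t^{2H}}\,ds\,,\qquad
U_{T,K}=\frac1{\ln T}\int_1^T F_{t,K}\,\frac{dt}{t}\,.
\end{equation}
We write
\begin{equation}
\EB(t,K)=\Var(F_{t,K})\,.
\end{equation}
Apart from a factor $(\E F_t)^2$, this is the usual ergodicity breaking parameter at lag $t$ for a record of length $(K+1)t$.

\section{Basic notations and definitions}
\label{basic}

\subsection{Stationary increments}

In Sections \ref{var} and \ref{dist}, $X_t$ ($t\in\mathbb{R}$) is a jointly measurable process with stationary increments. That is, there is a measurable flow $\theta_s$ preserving the probability, with $X_{s+t}-X_s=X_t\circ\theta_s$. A discrete recording is of this form once it is given a uniform random phase.

Let $\|\cdot\|_p$ be the $L^p$ norm, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and scalar product of $L^2$. Our standing assumption is that, for some constant $M$,
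\begin{equation}
\label{M}
\|X_t\|_4\le M\max(1,t)^H\qquad(t\ge0)\,.
\end{equation}
We denote time averages by
\begin{equation}
A_wF=\frac1w\int_0^wF\circ\theta_s\,ds\,,
\end{equation}
so that $F_{t,K}=A_{Kt}F_t$. The adjoint $A_w^*$ is the average over $[-w,0]$.

Since $X_t\circ\theta_s-X_t=(X_{t+s}-X_t)-X_s$, H\"older's inequality gives, for $t\ge1$ and all $s$,
\begin{equation}
\label{cont}
\|F_t\|\le M^2\,,\qquad
\|F_t\circ\theta_s-F_t\|\le4M^2\left(\frac{\max(1,|s|)}{t}\right)^{H}.
\end{equation}

\subsection{The binary digits of the time origin}
\label{grid}

Let $b=(b_k)_{k\in\mathbb{Z}}$ be fair independent bits, independent of the sample point $\omega$. Define
\begin{equation}
\fl
r_k=\sum_{l<k}b_l2^l\,,\qquad \omega_k=\theta_{-r_k}\omega\,,\qquad {\cal G}_k=\sigma(\omega_k,b_k,b_{k+1},\dots)\,.
\end{equation}
This lays a random dyadic grid on the time axis. The cell of length $2^k$ containing the origin starts at $-r_k$, and $\omega_k$ is the trajectory seen from that point.

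The $\sigma$-fields ${\cal G}_k$ decrease, because $\omega_{k+1}=\theta_{-b_k2^k}\omega_k$. By stationarity, $\omega_k$ has the law of $\omega$ and is independent of $b$. Hence, given ${\cal G}_k$, the variable $r_k$ is uniform on $[0,2^k]$, and for any integrable function $F$ of $\omega$,
\begin{equation}
\label{Ek}
\E_kF:=\E\{F\,|\,{\cal G}_k\}=(A_{2^k}F)(\omega_k)\,.
\end{equation}
The differences ${\cal D}_k=\E_k-\E_{k+1}$ are mutually orthogonal projections. Explicitly,
\begin{equation}
\label{Dk}
{\cal D}_kF=\frac{(-1)^{b_k}}2\left(A_{2^k}F-A_{2^k}F\circ\theta_{2^k}\right)(\omega_{k+1})\,.
\end{equation}
For any choice of functions $F^{(k)}$, the variables ${\cal D}_kF^{(k)}$ are martingale differences when read in order of decreasing $k$.

\section{The variance of the estimators}
\label{var}

\begin{theorem}
\label{th1}
Under (\ref{M}), for all $K\ge1$ and $T>1$,
\begin{equation}
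\label{main1}
\E\left\{(U_T-U_{T,K})^2\right\}\le16M^4\,\frac{\ln K+1/H}{\ln T}\,.
\end{equation}
For each fixed $K$, $U_T-U_{T,K}\to0$ almost surely.
\end{theorem}

\noindent\emph{Proof.} Put $\Delta_t=F_t-A_{Kt}F_t$, so that $\|\Delta_t\|\le2M^2$. For $1\le t\le t'$,
\begin{equation}
\langle\Delta_t,\Delta_{t'}\rangle=\langle F_t,\Delta_{t'}-A^*_{Kt}\Delta_{t'}\rangle\,.
\end{equation}
Time averages commute with the flow. So (\ref{cont}) gives $\|\Delta_{t'}\circ\theta_s-\Delta_{t'}\|\le8M^2(Kt/t')^H$ for $|s|\le Kt$, and
\begin{equation}
|\langle\Delta_t,\Delta_{t'}\rangle|\le8M^4\min\{1,(Kt/t')^H\}\,.
\end{equation}
Integrating against $dt\,dt'/(tt')$ proves (\ref{main1}).

Along $T_n=\exp(n^2)$ the bound is summable, which gives almost sure convergence along this sequence. The intermediate times contribute at most $n^{-2}\int_{T_n}^{T_{n+1}}|\Delta_t|\,dt/t$. The norm of this variable is $O(1/n)$, which is square summable, so it also tends to zero almost surely. $\square$

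\medskip
The two estimators have the same mean. Hence $U_T$ is ergodic if and only if $U_{T,K}$ is, for any window ratio with $\ln K=o(\ln T)$. Moreover,
\begin{equation}
\fl
\sqrt{\Var(U_T)}\le4M^2\sqrt{\frac{\ln K+1/H}{\ln T}}+\frac1{\ln T}\int_1^T\sqrt{\EB(t,K)}\,\frac{dt}t\,.
\end{equation}
Thus $\Var(U_T)\to0$ whenever $\limsup_{t\to\infty}\EB(t,K)\to0$ as $K\to\infty$. The ergodicity of the one-time estimator needs no separate check in any model whose TAMSD is ergodic in this sense.

\section{The distribution of the estimators}
\label{dist}

In addition to (\ref{M}), we use the following hypotheses.
\begin{itemize}
\item[(U)] The variables $F_t^2$, $t\ge1$, are uniformly integrable.
\item[(S)] As $\lambda\to\infty$, the finite-dimensional distributions of $\lambda^{-H}X_{\lambda t}$ converge to those of a process $Y$ whose increments are ergodic under time shifts.
\item[(E)] $\EB(t,K)\le a(K)^2$ for $1\le K\le t$, where $a\ge0$ is non-increasing and $\int_1^\infty a(K)\,dK/K<\infty$.
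\end{itemize}
Condition (E) holds if the ergodicity breaking parameter decays like any power of $K$, or even like $(\ln K)^{-2-\delta}$ with $\delta>0$.

\begin{theorem}
\label{th2}
Assume (\ref{M}), (U), (S) and (E). Then $U_T\to\E|Y_1|^2$ almost surely, $\ln T\,\Var(U_T)\to\Sigma$, and
\begin{equation}
\sqrt{\ln T}\,(U_T-\E U_T)\ \Longrightarrow\ {\cal N}(0,\Sigma)\,,
\end{equation}
where $\Sigma$ is given by the absolutely convergent integral
\begin{equation}
\label{Sigma}
\Sigma=\int_{-\infty}^{\infty}\Cov\left(|Y_1|^2,\,e^{-2Hs}|Y_{e^s}|^2\right)ds\,.
\end{equation}
Without (E), the difference $\sqrt{\ln T}\,(U_T-U_{T,K})$ still has a centred Gaussian limit for every fixed $K$.
\end{theorem}

\subsection{Reduction to a martingale}

Let $\tilde F_t=F_t-\E F_t$. Put $e_l=4M^22^{H(l+1)}$ for $l\le0$, and $e_l=a(2^{l-1})$ for $l\ge1$. By (E), $\sum_le_l<\infty$.

Fix $j\ge1$ and $2^j\le t\le2^{j+1}$. By (\ref{Ek}), $\E_k\tilde F_t$ is an average of shifts of $\tilde F_t$ by at most $2^k$. Its norm is that of $A_{2^k}\tilde F_t$. So (\ref{cont}) and (E) give
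\begin{eqnarray}
\|\tilde F_t-\E_k\tilde F_t\|\le4M^22^{H(k-j)}\qquad&&(0\le k\le j)\,,\\
\|\E_k\tilde F_t\|=\EB(t,2^k/t)^{1/2}\le e_{k-j}\qquad&&(j<k\le2j)\,.
\end{eqnarray}
For any $F$, the norm $\|{\cal D}_kF\|$ is at most $\|F-\E_{k+1}F\|$ and at most $\|\E_kF\|$. Telescoping from $k=0$ to $k=2j$, we obtain
\begin{equation}
\label{dec}
\fl
\tilde F_t=\sum_{l=-j}^{j-1}{\cal D}_{j+l}\tilde F_t+\rho_t\,,\qquad
\|{\cal D}_{j+l}\tilde F_t\|\le e_l\,,\qquad\|\rho_t\|\le e_{-j}+e_j\,.
\end{equation}
The remainders satisfy $\int_2^\infty\|\rho_t\|\,dt/t<\infty$, so they are negligible on the scale $\sqrt{\ln T}$.

We first find the variance. If $t$ and $t'$ lie in the octaves $j$ and $j+i$, then by orthogonality
\begin{equation}
|\langle\tilde F_t-\rho_t,\tilde F_{t'}-\rho_{t'}\rangle|\le\sum_le_le_{l-i}\,,
\end{equation}
and the right-hand side is summable in $i$. By (S) and (U), the scalar product with $t'=te^s$ converges, as $t\to\infty$, to the integrand of (\ref{Sigma}). Dominated convergence gives $\ln T\,\Var(U_T)\to\Sigma$, with an absolutely convergent integral. Also $\E U_T\to\E|Y_1|^2$. Almost sure convergence follows along $\exp(n^2)$, and then for all $T$, as in Theorem \ref{th1}.

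Next put
\begin{equation}
G_j=\int_{2^j}^{2^{j+1}}\tilde F_t\,\frac{dt}t\,,\qquad
\mu_k=\sum_{|l|\le R}{\cal D}_kG_{k-l}\qquad(k>R)\,,
\end{equation}
where $R$ is a fixed integer. Let $n=\lfloor\log_2T\rfloor$. We integrate (\ref{dec}) and sum over $j$. For a given $l$, the terms with different $j$ are orthogonal, so their sum has norm at most $e_l\sqrt n$. Therefore
\begin{equation}
\label{approx}
\Big\|\ln T\,(U_T-\E U_T)-\sum_{R<k<n}\mu_k\Big\|\le\sqrt n\sum_{|l|>R}e_l+C_R\,,
\end{equation}
where $C_R$ does not depend on $T$. The $\mu_k$ are reversed martingale differences. Their squares are uniformly integrable, by (U) and Jensen's inequality.

\subsection{The Gaussian limit}

It remains to prove a law of large numbers for the $\mu_k^2$. The limit $Y$ is self-similar and has stationary increments, with $\|Y_t\|_4\le M|t|^H$. In particular, it is stochastically continuous, and we take a measurable version. The next lemma is an instance of the Mautner phenomenon \cite{mautner}.

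\begin{lemma}
\label{mix}
The law of $Y$ is mixing under the dilations $Y_t\mapsto\lambda^{-H}Y_{\lambda t}$.
\end{lemma}

\noindent\emph{Proof.} Let $S_\lambda$ be the unitary operator induced by the dilation. A shift by $s$ before dilating is a shift by $s/\lambda$ afterwards, so $A^*_wS_\lambda=S_\lambda A^*_{w/\lambda}$. For centred square-integrable functions $f,g$ of $Y$, this gives
\begin{equation}
|\langle f,S_\lambda g\rangle|\le\|A_wf\|\,\|g\|+\|f\|\,\|g-A^*_{w/\lambda}g\|\,.
\end{equation}
The last term vanishes as $\lambda\to\infty$, because the shifts are strongly continuous. The first then vanishes as $w\to\infty$, by the mean ergodic theorem. $\square$

\medskip
Write $X^{(k)}_t=2^{-kH}X_{2^kt}$ and $b^{(k)}=(b_{k+l})_{l\in\mathbb{Z}}$. By (\ref{Ek}), $\mu_k=\Psi(X^{(k)},b^{(k)})$ for one fixed functional,
\begin{equation}
\fl
\Psi(x,b)=\sum_{|l|\le R}\int_{2^{-l}}^{2^{1-l}}\frac{dt}{t^{2H+1}}
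\left(\int_{-r_0}^{1-r_0}-\ \frac12\int_{-r_1}^{2-r_1}\right)|x_{s+t}-x_s|^2\,ds\,.
\end{equation}
The law of $b^{(k)}$ does not depend on $k$, and
\begin{equation}
\|X^{(k)}_s-X^{(k)}_{s'}\|_4\le M\max(|s-s'|,2^{-k})^H\,.
\end{equation}
So, for fixed bits, the integrals are approximated in $L^2$ by Riemann sums, uniformly in large $k$. The same is true for $Y$. By (S), for every $q$ the vector $(\mu_k,\dots,\mu_{k+q-1})$ converges in law, as $k\to\infty$, to $(\Psi(Y^{(i)},b^{(i)}))_{0\le i<q}$.

The sequence $(Y^{(i)},b^{(i)})$ is stationary. It is also mixing, as a product of two mixing systems, by Lemma \ref{mix}. Put $v_R=\E\Psi(Y,b)^2$. The ergodic theorem and uniform integrability give
\begin{equation}
\label{block}
\lim_{q\to\infty}\limsup_{k\to\infty}\E\Big|\frac1q\sum_{i<q}\mu_{k+i}^2-v_R\Big|=0\,.
\end{equation}
Cutting the sum into blocks of length $q$, we conclude that $n^{-1}\sum_{R<k<n}\mu_k^2\to v_R$ in $L^1$.

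We now use McLeish's theorem \cite{mcleish}. An array of martingale differences has a sum converging to ${\cal N}(0,v)$ if its largest term tends to zero in $L^2$ and its sum of squares tends to $v$ in probability. Uniform integrability supplies the first condition. Hence $n^{-1/2}\sum_{R<k<n}\mu_k\Rightarrow{\cal N}(0,v_R)$, and the variances converge as well. By (\ref{approx}), $v_R\to\Sigma\ln2$ as $R\to\infty$, and the Gaussian limit passes to $U_T$.

For the last assertion of the theorem, replace $\tilde F_t$ by $\Delta_t$. It satisfies (\ref{cont}) with $M^2$ doubled. It also satisfies $\|A_w\Delta_t\|\le M^2Kt/w$, which takes the place of (E). The functional $\Psi$ acquires one further average, and the proof is otherwise unchanged. $\square$

\medskip
If $Y$ is an isotropic Brownian motion, the integrand of (\ref{Sigma}) is $(2/d)(\E|Y_1|^2)^2e^{-|s|}$. The relative variance is then $4/(d\ln T)$, so the law of \cite{source} holds in every such medium.

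The theorem also covers fractional Brownian motion and the non-Gaussian Hermite processes. For Hermite processes, the TAMSD has a variance decaying as a power, and its fluctuations follow the non-Gaussian Rosenblatt law \cite{ctv}. Those of $U_T$ are nevertheless Gaussian.

Some rate in (E) is necessary. Take $X_t=\int_0^tg_s\,dB_s$, where $B$ is a Brownian motion and $g$ is an independent centred stationary Gaussian process with covariance $[\ln(e+|s|)]^{-1/4}$. Then (\ref{M}), (U) and (S) hold. However, $\E\{U_T|g\}$ is a weighted average of $g_s^2$ over $s\le T$, so that $\Var(U_T)\ge2[\ln(e+T)]^{-1/2}$.

\subsection{Diffusion in a random potential}

The model simulated in \cite{review}, taken from \cite{slutsky}, is the following. The site energies $V_x$, $x\in\mathbb{Z}$, are measured in thermal units. They are centred and Gaussian, with covariance $\eta^2e^{-|x-y|/\xi_c}$. The walker jumps from $x$ to $x\pm1$ with probabilities proportional to $e^{-V_{x\pm1}}$.

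This is a walk with conductances $c_x=e^{-V_x-V_{x+1}}$ on the edges $(x,x+1)$. Put $\pi_x=c_{x-1}+c_x$. In equilibrium, the disorder is weighted by $\pi_0$, and the increments are stationary and ergodic \cite{demasi}.

\begin{corollary}
For all $\eta\ge0$ and $\xi_c>0$, and with $H=1/2$, the estimator $U_T$ converges almost surely to
\begin{equation}
2D=\exp\left[-2\eta^2\left(1+e^{-1/\xi_c}\right)\right].
\end{equation}
In equilibrium, $\sqrt{\ln T}\,(U_T/2D-1)\Rightarrow{\cal N}(0,4)$.
\end{corollary}

\noindent\emph{Proof.} The disorder averages of $c_x$ and $1/c_x$ are both equal to $\bar c=(2D)^{-1/2}$. Define $h$ by $h(0)=0$ and $h(x+1)-h(x)=1/(\bar c\,c_x)$. Then $W_n=h(X_n)$ is a martingale with stationary ergodic increments having all moments, so $\|W_n\|_p=O(n^{1/2})$. The conditional variance of its step from $x$ is $v_x=(c_x^{-1}+c_{x-1}^{-1})/(\bar c^2\pi_x)$.

The sequences $1/(\bar c\,c_x)-1$ and $g_x=\pi_x(v_x-2D)$ are centred and exponentially mixing, with all moments. Their sums over $n$ sites are therefore $O(n^{1/2})$ in every $L^p$ \cite{yokoyama}. Let $\psi$ be the solution of
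\begin{equation}
c_x[\psi(x+1)-\psi(x)]-c_{x-1}[\psi(x)-\psi(x-1)]=g_x
\end{equation}
with $\psi(0)=\psi(-1)=0$. A union bound over $x$, with $p$ large, gives a variable $\Gamma$ having all moments such that
\begin{equation}
\fl
|h(x)-x|\le\Gamma(1+|x|)^{2/3}\,,\qquad|\psi(x+1)-\psi(x)|\le\Gamma(1+|x|)^{3/4}\,.
\end{equation}
The first bound implies $\|X_n\|_p=O(n^{1/2})$ and $\|X_n-W_n\|_p=O(n^{1/3})$. This gives (\ref{M}) and (U). With the martingale central limit theorem, it also gives (S), with a Brownian limit.

The process $\psi(X_n)-\sum_{i<n}(v_{X_i}-2D)$ is a martingale. By the second bound, both this martingale and $\psi(X_n)$ are $O(n^{7/8})$ in $L^2$. Hence the quadratic variation of $W$ satisfies $\|[W]_n-2Dn\|=O(n^{7/8})$.

Now write
\begin{equation}
(W_{s+t}-W_s)^2=[W]_{s+t}-[W]_s+J_{s,t}\,.
\end{equation}
Here $\|J_{s,t}\|=O(t)$, and $J_{s,t}$ is orthogonal to $J_{s',t}$ when $|s-s'|\ge t$. Replacing $W$ by $X$ costs $O(t^{5/6})$ in $L^2$. Therefore
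\begin{equation}
\EB(t,K)^{1/2}\le C\left(K^{-1/2}+t^{-1/8}\right),
\end{equation}
and (E) holds. Finally, $\E X_t^2=2Dt+O(t^{5/6})$, so the bias of $U_T$ is $O(1/\ln T)$. The random phase changes positions by at most one and is equally negligible. Theorem \ref{th2} now applies. $\square$

\medskip
Thus the $\alpha=2$ estimator is ergodic at every disorder strength, and the disorder drops out of its leading relative fluctuations.

\section{Tails of the distribution and the detection of ageing}
\label{tails}

We now drop all moment assumptions. The data are $N$ steps $\xi_1,\dots,\xi_N\in\mathbb{R}^d$, with positions $X_n=\xi_1+\dots+\xi_n$. We ask how strongly they can contradict the hypothesis that the steps are stationary.

A function $p_N$ of the data is a \emph{valid $p$-value} if $P(p_N\le\varepsilon)\le\varepsilon$ for all $\varepsilon>0$ and \emph{every} stationary law $P$. For an arbitrary law $Q$ of the steps, the \emph{ageing exponent} $\kappa(Q)$ is the supremum of those $\kappa\ge0$ for which some valid $p$-values satisfy $Q(p_N\le N^{-\kappa})\to1$.

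\subsection{A tail bound for all stationary processes}

In this section, $\theta_s$ shifts the sequence by an integer $s$, and $A_w$ averages over $s=0,\dots,w-1$. Section \ref{grid} applies unchanged with the bits $b_k$, $k\ge0$, and $\E_0$ is then the identity.

\begin{lemma}
\label{tail}
Let $f_0,f_1,\dots$ be measurable functions of a stationary sequence, with $|f_j|\le1$. Put $Z_j=A_{2^j}f_j-A_{2^{j+1}}f_j$. Then, for $x>0$,
\begin{equation}
P\Big(\Big|\sum_{j<n}Z_j\Big|\ge x\Big)\le2\exp\left(-\frac{x^2}{18n}\right).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} We have $Z_j=(g-g\circ\theta_{2^j})/2$ with $g=A_{2^j}f_j$. Hence, pointwise,
\begin{equation}
|Z_j\circ\theta_s-Z_j|\le2^{1-j}|s|\,,\qquad|A_{2^k}Z_j|\le2^{j-k}\,.
\end{equation}
By (\ref{Dk}), $|{\cal D}_kZ_j|\le2^{-|j-k|}$, and $\E_kZ_j\to0$ uniformly as $k\to\infty$. So $\sum_{j<n}Z_j$ is a sum over $k\ge0$ of reversed martingale differences, bounded by $d_k=\sum_{j<n}2^{-|j-k|}$. Since $d_k\le3$ and $\sum_kd_k\le3n$, we have $\sum_kd_k^2\le9n$. The Azuma--Hoeffding inequality, applied to finite sums, gives the claim in the limit. $\square$

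\medskip
The sum in the lemma is a difference of two logarithmic fits, as in Theorem \ref{th1}, with the square replaced by a bounded observable.

\subsection{A universal test}

\begin{theorem}
\label{th3}
(a) For every law $Q$ and every valid $p$-value, $Q(p_N\le\varepsilon)\le N\varepsilon$. In particular, $\kappa(Q)\le1$.

(b) There is one sequence of valid $p$-values with the following property. Suppose that under $Q$, for some $H>0$, the finite-dimensional distributions of $\lambda^{-H}X_{\lfloor\lambda t\rfloor}$ converge to those of a stochastically continuous process $(Y_t)_{t\ge0}$. Suppose that $Y$ is ergodic under $Y_t\mapsto2^{-H}Y_{2t}$, and that its increments are not stationary. Then $Q(p_N\le N^{-\kappa})\to1$ for some $\kappa>0$.
\end{theorem}

The ergodicity hypothesis holds whenever $Y$ obeys a zero--one law at time zero. This is the case for scaled Brownian motion and for the subdiffusive limit of the continuous-time random walk.

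\medskip
\noindent\emph{Proof.} (a) Concatenate independent blocks of $N$ steps with law $Q$, and shift the result by a uniform phase. This gives a stationary law $P$ with $P\ge Q/N$ on the first $N$ steps.

(b) Consider functions $f(y_{t_1},\dots,y_{t_r})$ of finitely many positive dyadic rational times, which are Lipschitz, compactly supported and bounded by one. Choose a countable family $f^{(1)},f^{(2)},\dots$ which is uniformly dense among them for each set of times. Arrange it so that $f^{(l)}$ involves only times up to $l$.

Let $n=\lfloor\frac12\log_2N\rfloor$. For $l\le n$ and $H'\in\{i/n^2:1\le i\le n^3\}$, form the $Z_j$ of Lemma \ref{tail} from
\begin{equation}
f_j=f^{(l)}\left(2^{-jH'}X_{\lfloor2^jt_1\rfloor},\dots,2^{-jH'}X_{\lfloor2^jt_r\rfloor}\right).
\end{equation}
For $j<n$ they use at most $(n+2)2^{n-1}\le N$ steps. Let $S$ be the largest of the $n^4$ resulting values of $|\sum_{j<n}Z_j|$, and set
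\begin{equation}
p_N=\min\left\{1,\ 2n^4e^{-S^2/(18n)}\right\},
\end{equation}
with $p_N=1$ if $N<4$. By Lemma \ref{tail} and a union bound, $p_N$ is valid.

Now let $Q$ be as in the statement. For a test function $f$, put $\varphi(s)=\E f(Y_{s+\cdot}-Y_s)$, which is continuous. Let $\bar\varphi(w)$ be its average over $[0,w]$, and put $z(f)=\bar\varphi(1)-\bar\varphi(2)$.

Suppose that $z(f^{(l)})=0$ for all $l$. By density and stochastic continuity, $z$ then vanishes on every continuous compactly supported function of finitely many times. By self-similarity, $\bar\varphi(w)=\bar\varphi(2w)$ for all such functions and all $w>0$. Repeated halving gives $\bar\varphi(w)=\varphi(0)$, so every $\varphi$ is constant and the increments of $Y$ are stationary. This is excluded. Hence $z=z(f^{(l)})\ne0$ for some $l$.

Take this $l$, and first take $H'=H$. By bounded convergence, as $j\to\infty$, the first and second moments of $(Z_j,\dots,Z_{j+q-1})$ converge to those of a stationary ergodic sequence with mean $z$. The block argument of (\ref{block}), now in $L^2$, gives $n^{-1}\sum_{j<n}Z_j\to z$ in probability.

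Moving $H'$ to the nearest grid point changes each normalisation by a factor $1+O(1/n)$. It therefore changes each $f_j$ by $O(1/n)$, uniformly. So, with probability tending to one, $-\ln p_N\ge(z^2/18-o(1))\,n$. $\square$

\subsection{The optimal exponent}

The null hypothesis contains all stationary laws, but it can be reduced to a single comparison. Let $Q_s$ be the law of the process aged by $s$ steps, that is, of $\xi_{s+1},\xi_{s+2},\dots$. Let $\bar Q_N=N^{-1}\sum_{s<N}Q_s$ be the law of the randomly aged process.

\begin{lemma}
\label{NP}
Every valid $p$-value satisfies $\bar Q_N(p_N\le\varepsilon)\le2\varepsilon$. Conversely, let ${\cal E}_N$ be events depending on $N$ steps. If $Q({\cal E}_N)\to1$ and $\bar Q_N({\cal E}_N)\le N^{-\kappa+o(1)}$, then $\kappa(Q)\ge\kappa$.
\end{lemma}

\noindent\emph{Proof.} Repeating the construction of Theorem \ref{th3}(a) with blocks of length $2N$ gives a stationary law $P\ge\bar Q_N/2$ on $N$ steps. This proves the first claim.

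The converse is a counting argument in the spirit of Kac's lemma \cite{kac}. Let $\nu$ be the number of $s\in[0,N)$ with $\theta_s\xi\in{\cal E}_N$. Put $p=\nu/N$ on ${\cal E}_N$, and $p=1$ otherwise. This is a function of $2N$ steps.

At most $k$ origins $s\in[0,N)$ can satisfy both $\theta_s\xi\in{\cal E}_N$ and $\nu\circ\theta_s\le k$, because the first of them counts all the others. Under a stationary law, it follows that $P({\cal E}_N\cap\{\nu\le k\})\le k/N$. So $p$ is valid. Under $Q$, the mean of $\nu/N$ is $\bar Q_N({\cal E}_N)$, and Markov's inequality completes the proof. $\square$

\begin{theorem}
\label{th4}
(a) Consider a continuous-time random walk started at a renewal, with independent non-zero jumps. Let its waiting times be positive integers with tail asymptotic to $Cn^{-\beta}$, $0<\beta<1$. Then $\kappa(Q)=1-\beta$.

(b) For scaled Brownian motion $X_n=B_{n^\gamma}$, with $\gamma>0$ and $\gamma\ne1$, one has $\kappa(Q)=1$.

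(c) Let $\xi_1=\zeta_1$ and $\xi_{n+1}=cX_n/n+\zeta_{n+1}$, where the $\zeta_n$ are independent standard Gaussian vectors, $c<1/2$ and $c\ne0$. Then
\begin{equation}
\kappa(Q)=\min\{1,I\}\,,\qquad I=\frac{dc^2}{2(1-2c)}\,.
\end{equation}
\end{theorem}

The process in (c) is the Gaussian version of the elephant random walk \cite{elephant}.

\medskip
\noindent\emph{Proof.} (a) The mean number $R_N$ of renewals in $[0,N)$ is of order $N^\beta$. The walk restarts at each of them, so $\bar Q_N\ge(R_N/N)\,Q$. Lemma \ref{NP} gives $Q(p_N\le\varepsilon)\le2\varepsilon N/R_N$, whence $\kappa(Q)\le1-\beta$.

For the converse, let ${\cal E}_N$ be the event that a jump occurs among the first $\lceil\ln N\rceil$ steps. Then $Q({\cal E}_N)\to1$ and $\bar Q_N({\cal E}_N)\le\lceil\ln N\rceil R_{2N}/N$.

(b) Let $\sigma_i^2$ be the variance of a coordinate of $\xi_i$, and put $n=\lceil\ln^2N\rceil$. Let ${\cal E}_N$ be the event that $(dn)^{-1}\sum_{i\le n}|\xi_i|^2/\sigma_i^2$ lies in $[3/4,5/4]$. Then $Q({\cal E}_N)\to1$.

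For $s\ge Cn$, with $C$ large, the ratios $\sigma^2_{s+i}/\sigma_i^2$, $i\le n$, are all at least $2$ or all at most $1/2$. For such $s$, $Q_s({\cal E}_N)$ is exponentially small in $n$. Hence $\bar Q_N({\cal E}_N)=O(\ln^2N/N)$.

(c) Let $P_0$ be the law of independent standard Gaussian steps. Let $\ell_n$ be the logarithm of $dQ/dP_0$ on $n$ steps, and put $\Lambda_n=\sum_{i<n}|X_i|^2/i^2$.

Solving the linear recursion gives $\E|X_i|^2\sim di/(1-2c)$. The correlation between the times $i<i'$ is $O((i/i')^{1/2-c})$. By Wick's formula, $\Var(\Lambda_n)=O(\ln n)$. Since $\Lambda_n$ increases, the Borel--Cantelli lemma along $\ln n\approx k^2$ gives $\Lambda_n/\ln n\to d/(1-2c)$ almost surely. Under $Q$, the difference $\ell_n-c^2\Lambda_n/2$ is a martingale with bracket $c^2\Lambda_n$. Therefore
\begin{equation}
\ell_n/\ln n\to I\qquad\mbox{almost surely under }Q\,.
\end{equation}

For the upper bound, take $I'>I$. Since $P_0$ is stationary, every valid $p$-value satisfies
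\begin{equation}
Q(p_N\le N^{-\kappa})\le Q(\ell_N>I'\ln N)+N^{I'-\kappa}\,.
\end{equation}
With Theorem \ref{th3}(a), this gives $\kappa(Q)\le\min\{1,I\}$.

For the lower bound, take $0<I'<I$. Let ${\cal E}_N$ be the event that $\ell_n\ge I'\ln n$ for all $\ln N\le n\le N$. Then $Q({\cal E}_N)\to1$, while $P_0(\ell_n\ge I'\ln n)\le n^{-I'}$.

Fix $q>1$ and an age $s$, and put $n=\lfloor\delta s\rfloor$ with $0<\delta\le1$. Given the position $x$ at time $s$, the next $n$ steps have the density
\begin{equation}
\fl
{\cal L}=\exp\sum_{i=0}^{n-1}\left(w_i\cdot\xi_{i+1}-\frac{|w_i|^2}2\right),\qquad
w_i=\frac{c\,(x+\xi_1+\dots+\xi_i)}{s+i}\,,
\end{equation}
with respect to $P_0$. Average over $x$ with the law of $X_s$, and over independent steps with law $P_0$. The Cauchy--Schwarz inequality gives
\begin{equation}
(\E{\cal L}^q)^2\le\E\exp\Big(2q^2\sum_{i<n}|w_i|^2\Big)\,.
\end{equation}
Each $w_i$ is a centred Gaussian vector with variance $O(1/s)$, and there are at most $\delta s$ of them. By Jensen's inequality, the right-hand side is bounded uniformly in $s$ once $\delta=\delta(q)$ is small.

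H\"older's inequality now gives $Q_s({\cal E}_N)\le Cs^{-I'(1-1/q)}$ for $2\delta^{-1}\ln N\le s<N$. Summing over $s$,
\begin{equation}
\bar Q_N({\cal E}_N)\le N^{-\min\{1,\,I'(1-1/q)\}+o(1)}\,.
\end{equation}
Apply Lemma \ref{NP}, and let $I'\to I$ and $q\to\infty$. $\square$

\medskip
Case (c) leads back to the estimator of \cite{source}. Summation by parts gives
\begin{equation}
\ell_n=\frac{c(1-c)}2\,\Lambda_n-\frac c2\sum_{i<n}\frac{|\xi_{i+1}|^2}{i}\,,
\end{equation}
up to terms bounded in mean. The optimal test therefore compares the $\alpha=2$ estimator with the one-step squared displacements. Their ratio tends to $u=1/(1-2c)$, and in this variable
\begin{equation}
I=\frac{d\,(u-1)^2}{8u}\,.
\end{equation}
For small $u$ this reduces to $d/(8u)$, the exponent of the left tail found in \cite{source}. The saturation at $\kappa=1$ occurs when the initial pattern becomes too rare to recur at typical ages within the record.

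\section{Conclusions}
\label{conc}

The logarithmic law found for Brownian motion is a property of stationary increments. A fit from one time origin agrees with the fit of the time-averaged displacement. Under weak hypotheses, its fluctuations are Gaussian, with a variance $\Sigma/\ln T$ that depends only on the scaling limit. In particular, the $\alpha=2$ estimator is ergodic in the correlated random potential, with the same leading relative variance as in free diffusion.

The same argument shows that scale-invariant ageing can be established from one trajectory with no model of the stationary dynamics. The evidence grows like $\kappa\ln N$, and no valid procedure can make it grow faster than $\ln N$. For this purpose the logarithm is a limit set by the data.

We have not found the weakest decay that can replace (E). Nor do we claim that the universal test attains the optimal exponent. The tests of Theorem \ref{th4} do attain it, but each is adapted to its model.

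\section*{References}
\begin{thebibliography}{99}
\bibitem{he} He Y, Burov S, Metzler R and Barkai E 2008 \emph{Phys. Rev. Lett.} {\bf 101} 058101
\bibitem{schulz} Schulz J H P, Barkai E and Metzler R 2012 Ageing effects in single particle trajectory averages, arXiv:1204.0878
\bibitem{source} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2013 Distribution of the least-squares estimators of a single Brownian trajectory diffusion coefficient, arXiv:1301.4374
\bibitem{fbm} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2013 On ergodic least-squares estimators of the generalized diffusion coefficient for fractional Brownian motion, arXiv:1301.7638
\bibitem{review} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2013 Optimal least-squares estimators of the diffusion constant from a single Brownian trajectory, arXiv:1303.4273
\bibitem{bros} Brosamler G A 1988 \emph{Math. Proc. Camb. Phil. Soc.} {\bf 104} 561
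\bibitem{lacey} Lacey M T and Philipp W 1990 \emph{Stat. Probab. Lett.} {\bf 9} 201
\bibitem{csorgo} Cs\"org\H{o} M and Horv\'ath L 1992 \emph{Math. Proc. Camb. Phil. Soc.} {\bf 112} 195
\bibitem{peligrad} Peligrad M and Shao Q-M 1995 \emph{J. Multivariate Anal.} {\bf 52} 140
\bibitem{mp} M\"orters P and Preiss D 1998 \emph{Math. Ann.} {\bf 312} 53
\bibitem{hochman} Hochman M 2010 Dynamics on fractals and fractal distributions, arXiv:1008.3731
\bibitem{cww} Chang S-Y A, Wilson J M and Wolff T H 1985 \emph{Comment. Math. Helv.} {\bf 60} 217
\bibitem{makarov} Makarov N G 1990 \emph{Leningrad Math. J.} {\bf 1} 1
\bibitem{gordin} Gordin M I 1969 \emph{Soviet Math. Dokl.} {\bf 10} 1174
\bibitem{dolgopyat} Dolgopyat D 2004 \emph{Trans. Am. Math. Soc.} {\bf 356} 1637
\bibitem{mw} Magdziarz M and Weron A 2011 \emph{Phys. Rev. E} {\bf 84} 051138
\bibitem{lg} Lanoisel\'ee Y and Grebenkov D S 2016 \emph{Phys. Rev. E} {\bf 93} 052146
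\bibitem{wang} Wang W, Wei Q, Sokolov I M, Metzler R and Chechkin A 2026 Genuine and spurious (non-)ergodicity in single particle tracking, arXiv:2603.22989
\bibitem{harris} Harris K D 2020 A shift test for independence in generic time series, arXiv:2012.06862
\bibitem{mautner} Mautner F I 1957 \emph{Ann. Math.} {\bf 65} 416
\bibitem{mcleish} McLeish D L 1974 \emph{Ann. Probab.} {\bf 2} 620
\bibitem{ctv} Chronopoulou A, Tudor C A and Viens F G 2011 \emph{Commun. Stoch. Anal.} {\bf 5} 161
\bibitem{slutsky} Slutsky M, Kardar M and Mirny L A 2004 \emph{Phys. Rev. E} {\bf 69} 061903
\bibitem{demasi} De Masi A, Ferrari P A, Goldstein S and Wick W D 1989 \emph{J. Stat. Phys.} {\bf 55} 787
\bibitem{yokoyama} Yokoyama R 1980 \emph{Z. Wahrsch. Verw. Gebiete} {\bf 52} 45
\bibitem{kac} Kac M 1947 \emph{Bull. Am. Math. Soc.} {\bf 53} 1002
\bibitem{elephant} Sch\"utz G M and Trimper S 2004 \emph{Phys. Rev. E} {\bf 70} 045101(R)
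\end{thebibliography}

\end{document}
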